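# Horizons for Markov Chain Distances, and Their Discriminative Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled graphs can be compared by coupling their random walks. Brugère, Wan and Wang attach such a distance, the Optimal Transport Markov (OTM) distance, to every distribution $p$ on the nonnegative integers: the labels are compared at a random time with law $p$. They show that when $p$ has full support, this distance separates the same stationary chains as the optimal transition coupling (OTC) distance. We determine all distributions with this property. On directed graphs, the support must contain arbitrarily long intervals. On undirected graphs, it only has to contain infinitely many even and infinitely many odd numbers. We then ask when the separation is uniform over undirected graphs of all sizes. Here a Müntz-type threshold appears: having $N/\log N$ support points of each parity below $N$ suffices, while having $N/(\log N)^{1+\epsilon}$ does not. The same tools show that the Weisfeiler-Lehman (WL) distance is strictly less discriminative than the OTC distance. Testing whether the WL distance vanishes is PSPACE-complete on directed graphs and takes polynomial time on undirected graphs.

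## 1 Introduction

A graph with node labels gives rise to a labeled Markov chain, and two graphs can be compared by asking how well their chains can be coupled. The Weisfeiler-Lehman (WL) distance of Chen et al. (2022, 2023) compares the labels of the coupled walks at one late time. The optimal transition coupling (OTC) distance of O'Connor et al. (2022) compares them under a stationary coupling.

Brugère et al. (2024) placed both at the boundary of one family. Their Optimal Transport Markov (OTM) distance $d^p_{\mathrm{OTM}}$ compares the labels at a random horizon with law $p$. Point masses give the WL distances of finite depth, and geometric laws give the discounted WL distance. On stationary chains every member of the family is at most the OTC distance. We call a member *complete* if it separates every pair that the OTC distance separates. Brugère et al. prove that fully supported laws give complete distances.

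This leaves a basic question about the family: **at which times must the labels be compared in order to lose nothing?** It is not clear that any time can be skipped, since a coupling may mismatch the labels whenever they are not compared. On the other hand, the coupling has to be built one step at a time, which limits what it can repair before the next comparison.

**Our contributions.** Let $S$ be the support of $p$. In Section 3 we describe $d^p_{\mathrm{OTM}}$ by message passing networks that read the labels only at the layers in $S$. This description leads to the following results.

1. On directed graphs, $d^p_{\mathrm{OTM}}$ is complete if and only if $S$ contains arbitrarily long intervals. More generally, we determine exactly when one OTM distance is at least as discriminative as another (Theorem 4.1).
2. On undirected graphs, it is complete if and only if $S$ contains infinitely many numbers of each parity. For walks with laziness at least $1/2$, the condition is just that $S$ be infinite (Theorem 4.2).
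3. The WL distance is not complete, even on undirected graphs. Its zero test is PSPACE-complete on directed graphs and polynomial on undirected graphs (Theorem 4.3).
4. If $\sum 1/s$ diverges over both parity classes of $S$, then $d^p_{\mathrm{OTM}}$ is uniformly equivalent to the discounted WL distance on undirected graphs of all sizes. The logarithmic exponent in this density requirement is sharp (Theorem 5.1 and Corollary 5.2).

**Relation to earlier work.** Besides the full-support theorem, the closest result is due to Chen et al. (2022). They consider undirected graphs with laziness greater than $1/2$, with degrees and graph sizes appended to the labels. There the WL distance has the power of the WL test, and linear depth suffices. Calo et al. (2024) identify the discounted distance with a bisimulation metric. We know of no earlier classification of horizon distributions.

Several of our tools are borrowed. Proposition 3.1 adapts the Stone–Weierstrass arguments of Chen et al. (2022), Grebík and Rocha (2022) and Böker et al. (2023), and its test functions resemble those of Hoover and Keisler (1984). The directed examples use the parity gadgets of Cai et al. (1992), with which Grohe (1999) simulated monotone circuits. Writing an edge as a linear combination of longer paths is the idea behind the connectors of Lovász and Szegedy (2009).

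## 2 Preliminaries

All proofs are collected in Appendix A. We write $\mathbb N=\{0,1,2,\dots\}$.

### 2.1 Labeled Markov Chains and Graphs

Fix an infinite compact metric space $(Z,d_Z)$ of labels with diameter at most $1$, for example $[0,1]$. Any finite set of symbols can be regarded as a subset of $Z$.

A *chain* $\mathcal X=(\mathbf X,m_\bullet,\nu,\ell)$ consists of a finite set, a time homogeneous transition kernel, a fully supported **stationary** distribution and a labeling $\ell:\mathbf X\to Z$. Its transition operator is $Pf(x)=\sum_y m_{xy}f(y)$. The chain is *reversible* if $\nu_xm_{xy}=\nu_ym_{yx}$, that is, if $P$ is self-adjoint on $L^2(\nu)$.

Graphs are finite, labeled and strongly connected, and have no loops or multiple edges. Let $Q$ be the operator of the simple random walk on a graph. For $q\in[0,1)$, the *$q$-lazy walk* has operator $qI+(1-q)Q$. Unless $q$ is mentioned, we identify a graph with its simple random walk. Walks on undirected graphs are reversible.

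### 2.2 Distances between Markov Chains

**The OTM distances.** A *Markovian coupling* of $\mathcal X$ and $\mathcal Y$ is a possibly time inhomogeneous Markov chain $(X_t,Y_t)_{t\in\mathbb N}$ with two properties. Its initial law couples $\nu^{\mathbf X}$ and $\nu^{\mathbf Y}$, and each transition law from $(x,y)$ couples $m^{\mathbf X}_x$ and $m^{\mathbf Y}_y$. With the cost $C(x,y)=d_Z(\ell(x),\ell(y))$, set
$$d^p_{\mathrm{OTM}}(\mathcal X,\mathcal Y)=\inf\sum_{t\in\mathbb N}p(t)\,\mathbb E\,C(X_t,Y_t),$$
where the infimum runs over Markovian couplings.

**The WL distances.** The point mass at $k$ gives $d^{(k)}_{\mathrm{WL}}$, and the WL distance is $d^{(\infty)}_{\mathrm{WL}}=\sup_k d^{(k)}_{\mathrm{WL}}$. For $\delta\in(0,1)$, the law $p(t)=\delta(1-\delta)^t$ gives the discounted WL distance $d_{\mathrm{WL},\delta}$.

**The OTC distance.** The distance $d_{\mathrm{OTC}}$ is the infimum of $\mathbb E\,C(X_0,Y_0)$ over stationary time homogeneous Markovian couplings. We use only one fact about it.

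**Proposition 2.1** (Brugère et al., 2024, Section 3). *If $p$ has full support, then $d^p_{\mathrm{OTM}}(\mathcal X,\mathcal Y)=0$ if and only if $d_{\mathrm{OTC}}(\mathcal X,\mathcal Y)=0$.*

**Definition 1** (Completeness). A distance is *complete* on a class of chains if every pair in the class at distance zero has $d_{\mathrm{OTC}}=0$.

## 3 OTM Distances and Message Passing

We first replace couplings by test functions.

**Definition 2** (Networks). For $S\subseteq\mathbb N$, let $\mathcal F_t(S)$, $t\in\mathbb N$, be the smallest sets of formal expressions with the following properties.

- **(N1)** If $t\in S$ and $\phi:Z\to\mathbb R$ is continuous, then $\phi(\ell)\in\mathcal F_t(S)$.
- **(N2)** If $F_1,\dots,F_r\in\mathcal F_t(S)$ and $\psi:\mathbb R^r\to\mathbb R$ is continuous, then $\psi(F_1,\dots,F_r)\in\mathcal F_t(S)$. The case $r=0$ gives the constants.
- **(N3)** If $F\in\mathcal F_{t+1}(S)$, then $PF\in\mathcal F_t(S)$.

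On each chain, a network $F$ evaluates to a function bounded by a constant that depends only on $F$. Its *output* is $\langle F\rangle_{\mathcal X}=\int F\,d\nu$. We write $\mathcal X\equiv_S\mathcal Y$ if every $F\in\mathcal F_0(S)$ has the same output on both chains.

These are message passing networks with mean aggregation, in which the input labels are fed in only at the layers in $S$.

**Proposition 3.1** (Networks detect the distance). *Let $S=\operatorname{supp}p$. For any two sequences of chains,*
$$d^p_{\mathrm{OTM}}(\mathcal X_n,\mathcal Y_n)\to0\iff\langle F\rangle_{\mathcal X_n}-\langle F\rangle_{\mathcal Y_n}\to0\ \text{ for all }F\in\mathcal F_0(S).$$
*In particular, $d^p_{\mathrm{OTM}}(\mathcal X,\mathcal Y)=0$ if and only if $\mathcal X\equiv_S\mathcal Y$.*

Completeness therefore means that $\equiv_S$ implies $\equiv_{\mathbb N}$.

**Remark 3.2** (Finiteness and translation). Each $F\in\mathcal F_0(S)$ lies in $\mathcal F_0(A)$ for some finite $A\subseteq S$. For $a\in\mathbb N$ we then have $P^aF\in\mathcal F_0(A+a)$, and $\langle P^aF\rangle=\langle F\rangle$ by stationarity. Hence $\equiv_S$ holds exactly when $\equiv_A$ holds for all finite $A\subseteq S$, and $\equiv_{A+a}$ implies $\equiv_A$.

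**Example 1** (The WL and OTC distances differ). Take two chains on $\{\pm1\}$, labeled by the state. The first keeps its state with probability $3/4$, and the second changes it with probability $3/4$. For each $k$, the formula $Y_t=(-1)^{k-t}X_t$ defines a Markovian coupling with $X_k=Y_k$. So $d^{(\infty)}_{\mathrm{WL}}=0$. The network $\ell\cdot P\ell$ has outputs $1/2$ and $-1/2$, so $d_{\mathrm{OTC}}>0$. This answers the question of Brugère et al. (2024, Section 4.3) whether the two distances coincide.

## 4 Complete Horizons

### 4.1 Directed Graphs

On directed graphs, Remark 3.2 accounts for every implication between OTM distances.

**Theorem 4.1** (The order of the OTM family). *Let $p$ and $p'$ have supports $S$ and $S'$. The following are equivalent.*

1. *For directed graphs, $d^p_{\mathrm{OTM}}=0$ implies $d^{p'}_{\mathrm{OTM}}=0$.*
2. *For all sequences of chains, $d^p_{\mathrm{OTM}}(\mathcal X_n,\mathcal Y_n)\to0$ implies $d^{p'}_{\mathrm{OTM}}(\mathcal X_n,\mathcal Y_n)\to0$.*
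3. *For every finite $A\subseteq S'$ there is $a\in\mathbb N$ with $A+a\subseteq S$.*

*In particular, $d^p_{\mathrm{OTM}}$ is complete on directed graphs, or on all chains, if and only if $S$ contains arbitrarily long intervals.*

Condition 3 is known as *finite embeddability* (Blass and Di Nasso, 2015). To prove that it is necessary, we build two chains that differ only in the product of some hidden signs. Each sign is revealed after its own prescribed delay. The product can be detected only if the labels are read at all of these delays, counted from one common time.

### 4.2 Undirected Graphs

That construction uses information which is visible at one delay and then disappears. Reversible operators have no nilpotent part, and this changes the answer.

**Theorem 4.2** (Parity is the only obstruction). *Let $q\in[0,1)$ be rational, and consider $q$-lazy walks on undirected graphs.*

1. *If $q<1/2$, then $d^p_{\mathrm{OTM}}$ is complete if and only if $\operatorname{supp}p$ contains infinitely many even and infinitely many odd numbers. This condition also gives completeness on all reversible chains.*
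2. *If $q\ge1/2$, then $d^p_{\mathrm{OTM}}$ is complete if and only if $\operatorname{supp}p$ is infinite.*

**Example 2.** Comparing the labels only at the perfect squares loses nothing on undirected graphs. Comparing them at the primes loses nothing there exactly when $q\ge1/2$. On directed graphs, omitting just the multiples of $10^6$ destroys completeness, although the density-zero set $\bigcup_j[2^j,2^j+j]$ preserves it.

### 4.3 Consequences for the WL Distance

The WL distance uses every horizon, but only one at a time. Its zero set shows the same divide between directed and undirected graphs.

**Theorem 4.3** (The zero set of the WL distance).

1. *For every rational $q\in[0,1/2)$, there are undirected graphs with two labels whose $q$-lazy walks satisfy $d^{(\infty)}_{\mathrm{WL}}=0<d_{\mathrm{OTC}}$.*
2. *For two reversible chains with $n$ states in total, $d^{(\infty)}_{\mathrm{WL}}=0$ if and only if $d^{(n^4)}_{\mathrm{WL}}=0$. For rational chains this can be tested in polynomial time.*
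3. *For directed graphs, deciding whether $d^{(\infty)}_{\mathrm{WL}}=0$ is PSPACE-complete. There are pairs of chains with $O(n)$ states for which the least $k$ with $d^{(k)}_{\mathrm{WL}}>0$ is finite and at least $2^n$.*

In the algorithmic statements, labels are given as symbols. Only equality of labels matters.

## 5 Uniformity in the Size of the Graphs

A complete distance may still be very small on large graphs that are clearly different. The next definition rules this out.

**Definition 3** (Uniform completeness). The distance $d^p_{\mathrm{OTM}}$ is *uniformly complete* on a class if, for all sequences in the class, $d^p_{\mathrm{OTM}}(\mathcal X_n,\mathcal Y_n)\to0$ implies $d_{\mathrm{WL},\delta}(\mathcal X_n,\mathcal Y_n)\to0$.

By Proposition 3.1, the choice of $\delta\in(0,1)$ is irrelevant and the reverse implication always holds. So the definition says that the two distances are uniformly equivalent. On directed graphs, completeness and uniform completeness coincide by Theorem 4.1. On undirected graphs they do not.

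**Theorem 5.1** (A Müntz criterion). *Let $S=\operatorname{supp}p$ and $\Delta=\{s-t:s,t\in S,\ s\ge t\}$.*

1. *If $\sum1/s$ diverges both over the odd and over the positive even elements of $S$, then $d^p_{\mathrm{OTM}}$ is uniformly complete on reversible chains.*
2. *If $\sum1/g$ converges over the odd elements of $\Delta$, then $d^p_{\mathrm{OTM}}$ is not uniformly complete on undirected graphs.*

For instance, the support $\{2^j+j:j\in\mathbb N\}$ gives a distance that is complete on undirected graphs but not uniformly complete. The two parts of the theorem identify the critical logarithmic exponent.

**Corollary 5.2** (Sharp density exponent). *Let $\theta\ge0$. Call $S$ $\theta$-dense if, for some $c>0$ and all large $N$, it has at least $cN/(\log N)^\theta$ elements of each parity below $N$. Every $\theta$-dense support gives a uniformly complete distance on undirected graphs if and only if $\theta\le1$.*

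## 6 Concluding Remarks

The discriminative power of an OTM distance is an arithmetic property of its horizon. Directed graphs require long intervals, while undirected graphs require only both parities. To guarantee separation uniformly in the size of undirected graphs, a density comparable to that of the primes is enough.

**Limitations.** We treat stationary chains and costs that come from labels. Our criteria for completeness are exact, but those for uniform completeness on undirected graphs do not decide every individual support. In particular, we do not know the answer for the perfect squares. Theorem 5.1 provides no explicit modulus, and we have not optimized the depth $n^4$.

## A Proofs and Technical Details

### A.1 Preliminary Results

If $\psi$ is continuous on a compact metric space, then for every $\epsilon>0$ there is $K$ such that
$$|\psi(u)-\psi(v)|\le\epsilon+K\,d(u,v)\quad\text{for all }u,v.\tag{1}$$

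**Algebras.** Given two chains, regard $P$ and $\ell$ as defined on $\mathbf X\sqcup\mathbf Y$. For a set $W$ of functions on this finite set, let $\operatorname{alg}(W)$ be the unital algebra it generates. It consists of all functions that separate no pair left unseparated by $W$. It is therefore described by a partition and is closed under (N2).

Let $\mathcal A_t(S)$ be the set of functions on $\mathbf X\sqcup\mathbf Y$ computed by $\mathcal F_t(S)$. This is the algebra generated by $P\mathcal A_{t+1}(S)$ and, if $t\in S$, by the functions of $\ell$. Since $P^t\mathcal A_t(S)\subseteq\mathcal A_0(S)$, stationarity gives
$$\mathcal X\equiv_S\mathcal Y\ \Longrightarrow\ \int f\,d\nu^{\mathbf X}=\int f\,d\nu^{\mathbf Y}\quad\text{for all }t\text{ and all }f\in\mathcal A_t(S).\tag{2}$$

**Lemma A.1.** *If $\lambda_1,\dots,\lambda_r>0$ are distinct and $g_1,\dots,g_r\in\mathbb N$ are distinct, then the matrix $(\lambda_i^{g_j})$ is invertible.*

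*Proof.* By Descartes' rule of signs, a nonzero polynomial with at most $r$ terms has at most $r-1$ positive roots. ∎

**Lemma A.2** (Müntz–Szász; Rudin, 1987, Theorem 15.26). *Let $G$ be a set of positive integers, and let $V$ be the closed span in $C[0,1]$ of $1$ and the monomials $x^g$, $g\in G$. If $\sum_{g\in G}1/g=\infty$, then $V=C[0,1]$. Otherwise $x^{g_0}\notin V$ for every positive integer $g_0\notin G$.*

**Lemma A.3** (From chains to graphs). *Let $\mathcal X$ be irreducible and aperiodic with rational transition probabilities. There is a graph with the same labels and the same network outputs as $\mathcal X$, and it is undirected if $\mathcal X$ is reversible. It has $|\mathbf X|(4D_0+1)$ vertices, where $D_0$ is a common denominator of the numbers $w_{xy}=\nu_xm_{xy}$.*

*If $q$ is rational and $m_{xx}>q$ for all $x$, there is likewise a graph whose $q$-lazy walk has the same outputs as $\mathcal X$.*

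*Proof.* Put $D=2D_0$, so that each $Dw_{xy}$ is zero or an integer in $[2,D]$. On $\mathbf X\times\mathbb Z_{2D+1}$ draw the arcs
$$(x,i)\to(y,i\pm j),\qquad1\le j\le Dw_{xy},$$
and give $(x,i)$ the label of $x$. There are no loops or repeated arcs, and the relation is symmetric when $w$ is.

For large $k$, any two states of $\mathcal X$ are joined by a walk of length $k$. Lifting it with offsets $1$ and $2$ gives every total offset in $[k,2k]$, and hence every residue. So the graph is strongly connected and aperiodic.

The vertex $(x,i)$ has $2D\nu_x$ out-neighbors, of which $2Dw_{xy}$ lie above $y$. The projection to $\mathbf X$ thus preserves labels and transition laws. By uniqueness it also preserves the stationary distribution. Every network on the graph is the pullback of the same network on $\mathcal X$, so the outputs agree.

For the last assertion, apply the construction to the kernel $(m-qI)/(1-q)$, which has the same support as $m$. ∎

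### A.2 Proofs and Technical Details from Section 3

*Proof of Proposition 3.1.* Suppose the distances tend to zero. Choose Markovian couplings whose costs tend to zero, and suppress the index $n$. We show by induction on the expression that
$$\mathbb E|F(X_t)-F(Y_t)|\to0\quad\text{for every }F\in\mathcal F_t(S).$$
For (N1), use $p(t)>0$ and (1). For (N2), use boundedness and (1). For (N3), use
$$PF(X_t)-PF(Y_t)=\mathbb E\big[F(X_{t+1})-F(Y_{t+1})\mid X_t,Y_t\big].$$
The case $t=0$ gives the convergence of outputs.

Conversely, suppose that all output differences tend to zero, and fix $k$. Let $M_{k+1}$ be a point, and for $t\le k$ let
$$M_t=Z_t\times\mathcal P(M_{t+1})$$
with the sum metric. Here $Z_t$ is $(Z,p(t)d_Z)$ if $t\in S$ and a point otherwise. Spaces of probability measures carry the Wasserstein metric $d_{\mathrm W}$. All these spaces are compact.

On any chain, let $\tau_{k+1}$ be constant and define $\tau_t(x)=(\ell(x),(\tau_{t+1})_\#m_x)\in M_t$, dropping the label if $t\notin S$. Put $\mu_{\mathcal X}=(\tau_0)_\#\nu$. Every coupling of two pushforwards lifts to a coupling of the original finite measures. Therefore
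$$d(\tau_t(x),\tau_t(y))=p(t)C(x,y)+\min\mathbb E\,d(\tau_{t+1}(X'),\tau_{t+1}(Y')),$$
where the minimum is over couplings $(X',Y')$ of $m_x$ and $m_y$. Use these minimizers as transition laws, start from a lifted optimal coupling of $\mu_{\mathcal X}$ and $\mu_{\mathcal Y}$, and move independently after time $k$. This gives
$$d^p_{\mathrm{OTM}}(\mathcal X,\mathcal Y)\le d_{\mathrm W}(\mu_{\mathcal X},\mu_{\mathcal Y})+\sum_{t>k}p(t).\tag{3}$$

Let $\mathcal H_t$ consist of those $h\in C(M_t)$ for which a single network in $\mathcal F_t(S)$ equals $h\circ\tau_t$ on every chain. This is a unital algebra. It contains the continuous functions of the first coordinate and the functions $(z,\mu)\mapsto\int h\,d\mu$ for $h\in\mathcal H_{t+1}$. If $\mathcal H_{t+1}$ is dense, then $\mathcal H_t$ separates points and is dense by the Stone–Weierstrass theorem. Hence $\mathcal H_0$ is dense.

By hypothesis, the two coordinates of any limit point of $(\mu_{\mathcal X_n},\mu_{\mathcal Y_n})$ agree on $\mathcal H_0$, so they are equal. Compactness gives $d_{\mathrm W}(\mu_{\mathcal X_n},\mu_{\mathcal Y_n})\to0$. Now apply (3) and let $k\to\infty$. ∎

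### A.3 Proofs and Technical Details from Section 4

#### A.3.1 Chains that follow a rule system

A *rule system* consists of finitely many variables, some of which are *inputs*, and finitely many rules. A rule $r$ has a nonempty set $I_r$ of variables, called its *body*. It either has a variable $h_r$ as its *head*, in which case we write $I_r\to h_r$, or it is an *alarm*. The body of an alarm must have at least two variables.

For a nonempty finite $A\subseteq\mathbb N$, define the sets of *active* variables backwards in time. Put $K_t=\emptyset$ for $t>\max A$. For $t\le\max A$, let $K_t$ consist of

- the heads of all rules with $I_r\subseteq K_{t+1}$, and
- all inputs, if $t\in A$.

We say that $A$ *triggers* the system if some alarm has its body in $K_t$ for some $t\ge0$.

**Lemma A.4** (Simulation). *For every rule system there are irreducible aperiodic rational chains $\mathcal X^+$ and $\mathcal X^-$ such that $\mathcal X^+\equiv_A\mathcal X^-$ if and only if $A$ does not trigger the system. If there are $R$ rules with bodies of size at most three, the chains have $O(R)$ states, and the numbers $\nu_xm_{xy}$ have a common denominator $O(R^2)$.*

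*Proof.* Add an idle rule $\{z\}\to z'$ with two new non-input variables. This does not affect triggering. Let $R$ be the resulting number of rules.

*Construction.* For $\varepsilon=\pm1$, the states of $\mathcal X^\varepsilon$ are the pairs $(r,\sigma)$ with $\sigma\in\{\pm1\}^{I_r}$, subject to $\prod_v\sigma_v=\varepsilon$ when $r$ is an alarm. The label of a state records $r$ and the signs of the input variables in $I_r$.

From $(r,\sigma)$, choose the next rule $s$ with probability $\frac12\mathbf 1_{s=r}+\frac1{2R}$. Then choose $\sigma'\in\{\pm1\}^{I_s}$ uniformly subject to
$$\prod_{v\in I_s}\sigma'_v=\begin{cases}\varepsilon&\text{if $s$ is an alarm,}\\ \sigma_{h_s}&\text{if $s$ has a head $h_s\in I_r$,}\end{cases}$$
and with no constraint in the remaining case.

Let $\nu$ choose $r$ uniformly and then an allowed $\sigma$ uniformly. Given $r$, each individual sign is fair, because alarms have at least two variables. So, given $r$ and $s$, the vector $\sigma'$ is uniform among those allowed for $s$. The rule $s$ is also uniform, and thus $\nu$ is stationary.

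Every state can move to a state of the idle rule, and from there to every state. Hence the chains are irreducible and aperiodic. For bodies of size at most three there are at most $8R$ states, and $128R^2$ is a common denominator.

*Suppose $A$ triggers the system.* On the union of the two state spaces, let $e_r$ be the indicator of rule $r$. Let $\chi_v(r,\sigma)$ equal $\sigma_v$ if $v\in I_r$, and zero otherwise. Put $\pi_r=e_r\prod_{v\in I_r}\chi_v$. By construction,
$$Pe_r=\tfrac12e_r+\tfrac1{2R},\qquad P\pi_r=(Pe_r)\,\chi_{h_r}\quad\text{if $r$ has a head}.$$
The functions $e_r$ are functions of the label. The first identity therefore shows that $e_r\in\mathcal A_t(A)$ for all $t\le\max A$. If $v$ is an input, $\chi_v$ is also a function of the label. Since $Pe_r>0$, the second identity shows by downward induction that $\chi_v\in\mathcal A_t(A)$ for all $v\in K_t$.

For an alarm $r$ with $I_r\subseteq K_t$, we get $\pi_r\in\mathcal A_t(A)$. Its mean on $\mathcal X^\varepsilon$ is $\varepsilon/R$. By (2), the chains are not $A$-equivalent.

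*Suppose $A$ does not trigger the system.* Call a pair of states *good at time $t$* if they have the same rule $r$ and their signs agree on $I_r\cap K_t$. From a good pair, choose the same next rule $s$ in both chains. If there is no product constraint, or if the two constraints agree, choose the same signs.

Otherwise $s$ is an alarm or $h_s\notin K_t$. In both cases $I_s\not\subseteq K_{t+1}$. Fix a variable in $I_s\setminus K_{t+1}$, and obtain the second sign vector from the first by flipping that variable. This flip is a bijection between the two product classes, so both marginals are correct. The new pair is good at time $t+1$.

The same flip, applied to alarms, gives an initial coupling that is good at time $0$. From pairs that are not good, move independently; such pairs are never visited. Good pairs have equal labels at the times in $A$, because the inputs are then active. Proposition 3.1 gives $\mathcal X^+\equiv_A\mathcal X^-$. ∎

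*Proof of Theorem 4.1.* Proposition 3.1 and Remark 3.2 show that 3 implies 2. Constant sequences show that 2 implies 1.

Suppose 3 fails for a finite set $A\subseteq S'$, which is necessarily nonempty. Take variables $v_j,v'_j$ for $0\le j\le\max A$, with inputs $v_0,v'_0$. Take the rules
$$\{v_j\}\to v_{j+1},\qquad\{v'_j\}\to v'_{j+1}\qquad(0\le j<\max A),$$
and one alarm with body $\{v_a,v'_a:a\in A\}$.

For a finite set $B$ of times, $v_j$ and $v'_j$ are active at time $t$ exactly when $t+j\in B$. So $B$ triggers the system exactly when $A+t\subseteq B$ for some $t\ge0$. Thus $A$ triggers it and no finite subset of $S$ does. Lemmas A.4 and A.3 give directed graphs that are $S$-equivalent but not $S'$-equivalent, so 1 fails.

The final assertion is the case $S'=\mathbb N$, together with Proposition 2.1. ∎

#### A.3.2 Reversible chains

**Lemma A.5** (Undirected counterexamples). *Let $L\ge1$ and $q\in[0,1)$. There are undirected graphs with two labels whose $q$-lazy walks are $\{0,\dots,L\}$-equivalent but not $\mathbb N$-equivalent.*

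*If $q<1/2$ is rational, one such pair is $(\{0,\dots,L\}\cup E)$-equivalent for both $E=2\mathbb N$ and $E=2\mathbb N+1$.*

*Proof.* Let $Q$ be the simple random walk on the cycle $\mathbb Z_{4L+4}$. Define a labeling $\gamma$ that equals $-1$ on $\{0,2L+2\}$ and $+1$ elsewhere. Define $\gamma'$ in the same way from $\{0,2L+1\}$.

In each labeling, the balls of radius $L$ around the two marked vertices are disjoint. So there is a bijection $\vartheta$ of the cycle with
$$\gamma(x+j)=\gamma'(\vartheta(x)+j)\quad\text{for all }x\text{ and }|j|\le L.$$
Start the two lazy walks at $x$ and $\vartheta(x)$, with $x$ uniform, and give them the same increments. Their labels agree up to time $L$.

Let $f$ be the indicator of the label $-1$. The mean of
$$f\cdot Q^{2L+1}f\tag{4}$$
is zero for $\gamma$ by parity, and it is positive for $\gamma'$. Since $Q=(P-qI)/(1-q)$, this function is computed by a network in $\mathcal F_0(\mathbb N)$. This proves the first assertion.

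Now let $q<1/2$, and choose a rational $\eta\in(0,\frac12-q)$. Build a chain on the states $(x,\alpha)\in\mathbb Z_{4L+4}\times\{\pm1\}$, labeled by $\alpha$ alone, with three moves:

- with probability $1-2\eta$, keep $x$ and draw a fresh uniform $\alpha$;
- with probability $\eta$, move $x$ according to $Q$ and draw a fresh uniform $\alpha$;
- with probability $\eta$, keep $x$ and replace $\alpha$ by $\gamma(x)\alpha$.

The kernel is symmetric and irreducible, and all holding probabilities exceed $q$. Build a second chain from $\gamma'$. By Lemma A.3, it suffices to prove the assertion for these two chains.

We have $P\alpha=\eta\gamma\alpha$, so the network $\eta^{-1}\alpha\,P\alpha$ computes $\gamma$ on the first chain and $\gamma'$ on the second. On functions of $x$ alone, $P=(1-\eta)I+\eta Q$. Hence a network in $\mathcal F_0(\mathbb N)$ computes (4), and the chains are not $\mathbb N$-equivalent.

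To couple them, start at $(x,\alpha)$ and $(\vartheta(x),\alpha)$. Always use the same type of move and the same increment of $x$. Up to time $L$, also use the same fresh signs. Write $\beta=\gamma(x)\alpha$ and $\beta'=\gamma'(x')\alpha'$. Then $\alpha_t=\alpha'_t$ and $\beta_t=\beta'_t$ for $t\le L$.

From time $L$ on, we maintain
$$\alpha_t=\alpha'_t\ \text{ for }t\in E,\qquad\beta_t=\beta'_t\ \text{ for }t\notin E.$$
The third move exchanges $\alpha$ and $\beta$, so it carries the equality required at time $t$ to the one required at time $t+1$. In the other two moves, the fresh signs can be coupled to give whichever equality is required. ∎

*Proof of Theorem 4.2.* Let $S=\operatorname{supp}p$. A finite $S$ lies in some $\{0,\dots,L\}$. If $S$ has only finitely many elements of one parity, it lies in some $\{0,\dots,L\}\cup E$. So Lemma A.5 proves necessity in both cases.

For sufficiency, take reversible chains with $\mathcal X\equiv_S\mathcal Y$. On $\mathbf X\sqcup\mathbf Y$ the operator $P$ is diagonalizable with real spectrum. Let $\lambda_1,\dots,\lambda_r$ be the distinct absolute values of its nonzero eigenvalues.

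Fix $t\in S$. Under the parity condition there are distinct odd $g_1,\dots,g_r>0$ with $t+g_j\in S$. By Lemma A.1 there are coefficients $c_j$ such that $\lambda=\sum_jc_j\lambda^{g_j}$ for each $\lambda=\lambda_i$. Both sides are odd in $\lambda$, so this holds on the whole spectrum. Therefore
$$P=\sum_jc_jP^{g_j},\qquad t+g_j\in S.\tag{5}$$
If $q\ge1/2$, the spectrum is nonnegative and any distinct positive exponents will do. Then (5) is available whenever $S$ is infinite.

Consider the algebra $\mathcal B=\bigcap_{t\in S}\mathcal A_t(S)$, which contains all functions of the label. Let $f\in\mathcal B$ and $t\in S$. Since $f\in\mathcal A_{t+g_j}(S)$, we have $P^{g_j}f\in\mathcal A_t(S)$. By (5), $Pf\in\mathcal A_t(S)$. Thus $\mathcal B$ is invariant under $P$, and so it contains $\mathcal A_0(\mathbb N)$. By (2), $\mathcal X\equiv_{\mathbb N}\mathcal Y$. ∎

#### A.3.3 The WL distance

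*Proof of Theorem 4.3.* Part 1 follows from Lemma A.5, since every singleton lies in one of the two parity classes.

For the other parts, put $V_k=\mathcal A_0(\{k\})$ and $W_k=PV_k$. Then $V_0$ consists of the functions of the label, and
$$V_{k+1}=\operatorname{alg}(W_k).\tag{6}$$
We have $d^{(k)}_{\mathrm{WL}}=0$ exactly when the two stationary distributions agree on $V_k$. In terms of partitions, (6) groups together the states that give equal mass to each current class. One step takes polynomial time.

*Part 2.* For reversible chains, $P$ is injective on its range. Since $PW_k\subseteq W_{k+1}$, the dimension of $W_k$ is nondecreasing. It lies between $1$ and $n$, so there is $k\le(n-1)n^3$ with $\dim W_k=\dim W_{k+n^3}$. It follows that
$$W_{k+j}=P^jW_k\quad\text{for }0\le j\le n^3.$$

Fix states $x\ne y$ and $w\in W_k$. The sequence $i\mapsto P^{2i}w(x)-P^{2i}w(y)$ is a linear combination of at most $n$ exponentials with distinct positive bases. By Lemma A.1, it vanishes identically or at no more than $n-1$ values of $i$. So a pair of states that is separated by some space $P^{2i}W_k$ is separated by all but at most $n-1$ of these spaces.

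Consequently there is $i\le(n-1)\binom n2$ such that $P^{2i}W_k$ separates every pair that any of these spaces separates. Note that $2i+2\le n^3$. With $j=k+2i+1\le n^4$, we obtain
$$V_{j+2}=\operatorname{alg}(P^{2i+2}W_k)\subseteq\operatorname{alg}(P^{2i}W_k)=V_j.$$
The recursion (6) preserves inclusions, so $V_{j+2a}\subseteq V_j$ for all $a\in\mathbb N$.

If $d^{(n^4)}_{\mathrm{WL}}=0$, then $d^{(j)}_{\mathrm{WL}}=0$ by Remark 3.2. The distance then vanishes at all depths $j+2a$, and by the same remark at every depth. The converse is immediate.

*Part 3.* A set of $n$ states has at most $n^n$ partitions. So it suffices to run (6) for $n^n$ steps, storing one partition and a counter. This uses polynomial space.

For hardness, take a fixed deterministic one-tape Turing machine that works on $N\ge2$ cells, with $N$ polynomial in its input length. Encode configurations as words of length $N$ over a fixed alphabet. The next letter in cell $i$ is a function $f_i$ of the letters in cells $i-1,i,i+1$, with missing cells omitted at the ends. Arrange that acceptance is signaled by a special letter $*$ in cell $1$.

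Use one input variable $e$, and a variable $v_{i,a}$ for each cell $i$ and letter $a$. If $w$ is the initial configuration, take the rules
$$\{e\}\to v_{i,w_i},\qquad\{v_{i-1,a},v_{i,b},v_{i+1,c}\}\to v_{i,f_i(a,b,c)}.$$
For every letter $a$, add an alarm with body $\{v_{1,*},v_{2,a}\}$.

For $A=\{k\}$ we have $K_k=\{e\}$, and $K_{k-1-j}$ encodes exactly the configuration after $j$ steps. So $\{k\}$ triggers the system if and only if the machine accepts within $k-1$ steps. There are $O(N)$ rules, with bodies of size at most three. Lemmas A.4 and A.3 produce, in polynomial time, directed graphs whose WL distance is positive exactly when the machine accepts. Since PSPACE is closed under complement, the zero test is PSPACE-hard.

Finally, apply Lemma A.4 to a machine that runs through an $n$-bit counter and then accepts. The resulting chains have $O(n)$ states and are first separated at a depth of at least $2^n$. ∎

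### A.4 Proofs and Technical Details from Section 5

*Proof of Theorem 5.1, part 1.* The sets $\mathcal F_t(\mathbb N)$ do not depend on $t$. We prove the following claim by induction on $F\in\mathcal F_0(\mathbb N)$.

> For every $t\in S$ and $\epsilon>0$, there is $\widetilde F\in\mathcal F_t(S)$ such that $\|F-\widetilde F\|_{L^2(\nu)}\le\epsilon$ on every reversible chain.

For (N1), take $\widetilde F=F$. For (N2), approximate the arguments $F_i$ and clip the approximants to a fixed interval containing all values of the $F_i$. Clipping is an instance of (N2) and does not increase the errors. Then apply (1) to $\psi$ on the resulting cube.

For (N3), suppose the claim holds for $F$, and consider $PF$. The set $G$ of odd $g>0$ with $t+g\in S$ satisfies $\sum_{g\in G}1/g=\infty$. By Lemma A.2, for every $\eta>0$ there is a finite sum with
$$\Big|x-\sum_{g\in G}c_gx^g\Big|\le\eta\quad\text{on }[0,1].$$
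Here we have discarded the constant term, which evaluation at $0$ shows to be small. By oddness, the inequality holds on $[-1,1]$.

Let $\widetilde F_g\in\mathcal F_{t+g}(S)$ approximate $F$. Then $\sum_gc_gP^g\widetilde F_g\in\mathcal F_t(S)$. Since $P$ is a self-adjoint contraction,
$$\Big\|PF-\sum_gc_gP^g\widetilde F_g\Big\|\le\eta\|F\|+\sum_g|c_g|\,\|F-\widetilde F_g\|.$$
Choose first $\eta$ and then the $\widetilde F_g$. None of these choices depends on the chain, so the claim follows.

Now $P^t\widetilde F\in\mathcal F_0(S)$, and its output is within $\epsilon$ of $\langle F\rangle$ on every reversible chain. If $d^p_{\mathrm{OTM}}(\mathcal X_n,\mathcal Y_n)\to0$, then Proposition 3.1 gives
$$\limsup_n\big|\langle F\rangle_{\mathcal X_n}-\langle F\rangle_{\mathcal Y_n}\big|\le2\epsilon.$$
As $F$ and $\epsilon$ are arbitrary, the same proposition gives $d_{\mathrm{WL},\delta}(\mathcal X_n,\mathcal Y_n)\to0$. ∎

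*Proof of Theorem 5.1, part 2.* We first construct a counterexample on a Gaussian space, where networks are evaluated by the same formulas. We then approximate it by graphs.

*Step 1: a correlation that vanishes at all delays in $\Delta$.* By hypothesis, some odd $g_0>0$ lies outside $\Delta$. Lemma A.2, with the Hahn–Banach and Riesz theorems, gives a real signed measure on $[0,1]$ that annihilates $x^g$ for every odd $g\in\Delta$ but does not annihilate $x^{g_0}$. Subtract its reflection in the origin, which makes all even moments vanish, and normalize. We obtain a signed measure $\mu$ on $[-1,1]$ with total variation $1$ such that
$$\int x^g\,d\mu=0\quad(g\in\Delta),\qquad\rho:=\int x^{g_0}\,d\mu\ne0.$$

Let $H$ be the real Hilbert space $L^2(|\mu|)$, and let $\Lambda$ be multiplication by $x$. This is a self-adjoint contraction. The unit vectors $u=1$ and $y=d\mu/d|\mu|$ satisfy
$$(y,\Lambda^gu)=0\quad(g\in\Delta),\qquad(y,\Lambda^{g_0}u)=\rho.\tag{7}$$

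*Step 2: one reversible chain with two labelings.* Let $\xi=(\xi(h))_{h\in H}$ be the centered Gaussian family with $\mathbb E\,\xi(h)\xi(k)=(h,k)$. We realize it by countably many independent standard normal coordinates. With $\zeta$ an independent copy, define
$$\xi'(h)=\xi(\Lambda h)+\zeta\big((I-\Lambda^2)^{1/2}h\big).\tag{8}$$
This is the Mehler transition (Janson, 1997, Chapter 4). The family $\xi'$ has the same law as $\xi$, and the cross-covariance $(h,\Lambda k)$ is symmetric. So the transition is reversible. Call its operator $T$.

Our chain has states $(\xi_1,\xi_2)$, distributed as two independent copies of $\xi$. In one step, a uniformly chosen coordinate moves by (8), and the other is replaced by an independent copy. Its operator
$$P=\tfrac12(T\otimes\mathbb E+\mathbb E\otimes T)$$
is self-adjoint. Put $a_i=\operatorname{sgn}\xi_i(u)$ and $b_i=\operatorname{sgn}\xi_i(y)$. The two labelings are
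$$\ell^\pm=(a_1,a_2,\pm b_1b_2).$$

*Step 3: networks that read the labels at times in $S$ have equal outputs.* Let $U_t$ be the closed span of $\{\Lambda^{s-t}u:s\in S,\ s\ge t\}$. Let $\mathcal G_t$ be the $\sigma$-algebra generated by $\xi_1(h)$ and $\xi_2(h)$ for $h\in U_t$. We have $\Lambda U_{t+1}\subseteq U_t$. If $t\in S$, then $u\in U_t$, and $y\perp U_t$ by (7). In that case $b_1$, $b_2$ and $\mathcal G_t$ are independent.

We claim that each $F\in\mathcal F_t(S)$ evaluates under the two labelings to
$$F^\pm=f\pm b_1b_2f',\tag{9}$$
where $f$ and $f'$ are bounded and $\mathcal G_t$-measurable, and $f'=0$ if $t\notin S$.

Any function of a sign $z$ and of $\mathcal G_t$-measurable variables has the form $f+zf'$. This handles (N1) and (N2). For (N3), suppose (9) holds at time $t+1$. By (8), $Pf$ depends only on the variables $\xi_i(\Lambda h)$ with $h\in U_{t+1}$, so it is $\mathcal G_t$-measurable.

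Moreover $P(b_1b_2f')=0$. This is trivial if $t+1\notin S$. If $t+1\in S$, each move resamples one coordinate. The new sign $b_i$ of that coordinate is fair and independent of the remaining factors, because $y\perp U_{t+1}$. This proves (9).

At time $0$, (9) shows that both outputs equal $\mathbb Ef$.

*Step 4: some network has different outputs.* Write $\ell_1,\ell_2,\ell_3$ for the coordinates of the label, and take
$$F_*=\ell_3\cdot P^{g_0}\ell_1\cdot P^{g_0}\ell_2\in\mathcal F_0(\mathbb N).$$
Since $a_i$ has mean zero, $P^{g_0}a_i=2^{-g_0}T^{g_0}a_i$, which is a function of $\xi_i$. By (7) and (8), the initial value of $\xi_i(y)$ and the value of $\xi_i(u)$ after $g_0$ Mehler steps are standard Gaussians with correlation $\rho$. Their signs have correlation $\frac2\pi\arcsin\rho$. The two outputs of $F_*$ are therefore
$$\pm4^{-g_0}\Big(\frac2\pi\arcsin\rho\Big)^2\ne0.$$

*Step 5: finite graphs.* Choose increasing finite partitions of the Gaussian space that generate its $\sigma$-algebra and on whose cells both labelings are constant. Let $E_n$ be the corresponding conditional expectations. On the cells of positive measure, the symmetric weights $w_{cc'}=\mathbb E[\mathbf 1_cP\mathbf 1_{c'}]$ define a finite reversible chain with operator $E_nP$.

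For either labeling, the value $F_n$ of a network on this chain converges in $L^2$ to its Gaussian value $F$. This follows by induction from (1), martingale convergence, and the bound
$$\|E_nPF_n-PF\|\le\|F_n-F\|+\|E_nPF-PF\|.$$

Next replace the weights by positive symmetric rational weights with total mass one. Choose them so close that every transition row, and the stationary distribution, moves by at most $1/n$ in total variation. Induction in the supremum norm shows that each fixed network output changes by $o(1)$.

Lemma A.3 now gives undirected graphs $G_n^+$ and $G_n^-$ whose outputs converge to the Gaussian ones. By Proposition 3.1, Step 3 gives $d^p_{\mathrm{OTM}}(G_n^+,G_n^-)\to0$, while Step 4 shows that $d_{\mathrm{WL},\delta}(G_n^+,G_n^-)$ does not tend to zero. ∎

*Proof of Corollary 5.2.* If $\theta\le1$, partial summation shows that both sums in part 1 of Theorem 5.1 diverge.

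Let $\theta>1$, and choose an integer $m\ge4$ with $m/(m-2)\le\theta$. For $j\ge1$, let $B_j$ be the block of $m$ consecutive binary positions starting at position $2^{(m-2)j}$. These blocks are disjoint, and $\frac{\log_2n}{m-2}+O(1)$ of them lie below position $n$. Let $S$ consist of the nonnegative integers whose binary digits vanish on every block.

The last digit is unrestricted. So $S$ has $\Theta(2^nn^{-m/(m-2)})$ elements of each parity below $2^n$, and it is $\theta$-dense.

When one element of $S$ is subtracted from a larger one, the borrow entering a block passes through it unchanged. The digits of the difference are therefore constant on each block. Hence $\Delta$ has $O(2^nn^{-(m-1)/(m-2)})$ elements below $2^n$. Summing over dyadic intervals gives
$$\sum_{g\in\Delta,\ g>0}\frac1g=O\Big(\sum_{n\ge1}n^{-(m-1)/(m-2)}\Big)<\infty.$$
Part 2 of Theorem 5.1 applies to any distribution with support $S$. ∎
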